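# Sharp Rates for the Returns of Width in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Lakshman (2024) bound the forgetting of a feed-forward network of width $W$, after $\tau$ further tasks, by $\tau W^{-\beta}\alpha^{(1-2\beta)/2}$ times a product of weight norms. Here $\alpha$ is the fraction of active rows, and the exponent $\beta$ comes from an unproved assumption about training. We determine the rate for their protocol when the activation is smooth and the network is trained by SGD in the neural tangent parameterization. For any fixed depth and training budget, and for arbitrary bounded data, forgetting is $\tilde O(\alpha\sqrt{\tau/W})$. For odd activations it is $\tilde O(\sqrt\tau/W)$. Subject to an explicit width condition, these rates hold for the $t$th task whenever $t\tau\le\alpha W$, and on average over sequences of nearly $\alpha W$ tasks. They need no assumption on the distance moved by the weights and contain no weight norms. Lower bounds match both rates up to logarithmic factors.

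## 1 Introduction

A network trained on several tasks in turn tends to lose what it learned first (McCloskey and Cohen, 1989). Experiments suggest that width reduces this catastrophic forgetting (Mirzadeh et al., 2022), although the benefit depends on how the network is trained (Wenger et al., 2023; Graldi et al., 2025). This raises a quantitative question: how fast does forgetting fall with width, and how fast does it grow with the number of tasks?

Guha and Lakshman (2024) study this question for deep networks in which every task has its own input layer, output layer and random set of active rows. They assume that one task moves each layer by a relative distance of at most $\gamma(\text{number of active rows})^{-\beta}$. Their main theorem then bounds the change in the output on task $t$, after training through task $t'$, by

$$
\mathbb E\|\mathbf M_t(x)-\mathbf M_{t'}(x)\|=O\Big((t'-t)\,L2^L\bar\lambda\chi\Big(\prod_{l=1}^L L_l\|\mathbf A_{t,l}\|_{\rm op}\Big)\gamma W^{-\beta}\alpha^{\frac{1-2\beta}2}\Big).\tag{1}
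$$

Here $L$ is the depth, $\chi$ bounds the inputs, the $L_l$ are Lipschitz constants, and $\bar\lambda$ is a ratio of weight norms. The parameters $\beta$ and $\gamma$ are fitted to experiments.

Proving the distance assumption would not settle the question. In the setting of this paper it holds with $\beta=1/2$, but the product of norms is of order at least $\sqrt W$, so (1) does not decay with width (Section 4.1). An update that is large enough to learn one task is also large enough to erase another. A vanishing bound must use the direction of the update.

We show that the updates from later tasks are nearly orthogonal to the gradients of an earlier task, and that their effects accumulate like a random walk. The main obstacle is dependence: later updates depend on the earlier task's output layer through the shared weights. We control it with a change of measure whose cost telescopes along the task sequence.

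**Contributions.** Write $\tau=t'-t$, and regard the depth and the training budget as fixed.

1. We prove that forgetting is $\tilde O(\alpha\sqrt{\tau/W})$ whenever $t\tau\le\alpha W$. Compared with (1), this removes the distance assumption and the weight norms, identifies the exponent of width, replaces $\tau$ by $\sqrt\tau$, and makes the dependence on $\alpha$ linear.
2. For odd activations such as $\tanh$, we prove the faster rate $\tilde O(\sqrt\tau/W)$, which does not depend on sparsity.
3. We show that the average forgetting of a dense network vanishes over $W/\mathrm{polylog}(W)$ tasks, and over $W^{3/2}/\mathrm{polylog}(W)$ tasks if the activation is odd.
4. We prove lower bounds showing that the exponents of $W$, $\tau$ and $\alpha$ in the first two results are optimal.

## 2 Related Works

### 2.1 Continual Learning

Our protocol and error measure come from Guha and Lakshman (2024). The closest later finite-width result is due to Taheri et al. (2026). They analyze gradient descent for one-hidden-layer quadratic networks on XOR-cluster tasks with orthogonal means. For $T$ tasks, the width-dependent term of their bound scales as $T^2/\sqrt W$, and their guarantee asks for width growing as $T^4$. Our average-forgetting guarantee needs width nearly linear in $T$, or nearly $T^{2/3}$ for odd activations, at any depth and for any data. Their network has no task-specific layers, so neither result implies the other.

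Bennani et al. (2020) and Doan et al. (2021) describe forgetting in the kernel limit. Evron et al. (2022) and Goldfarb and Hand (2023) treat linear models. Shan et al. (2024) study task-specific readouts through a Gibbs model, and Graldi et al. (2025) use dynamical mean field theory. Schliserman et al. (2026) prove local convergence for homogeneous networks when tasks recur. Zheng et al. (2026) bound forgetting under SGD in terms of stability and cumulative gradient alignment, without fixing an architecture.

The idea that random task-specific structure suppresses interference is older. It underlies context-dependent gating (Masse et al., 2018) and parameter superposition (Cheung et al., 2019). We quantify it along the training trajectory of a deep nonlinear network.

### 2.2 Wide Networks

We use the parameterization of Jacot et al. (2018), in which a single task is learned lazily (Chizat et al., 2019). Our Hessian estimate follows the argument of Liu et al. (2020). Our forward perturbation lemma is a second-order version of the recursion of Neyshabur et al. (2018), on which (1) also rests.

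Clerico et al. (2022) track the density of the weights along gradient descent, using the Hessian of the loss, to obtain PAC-Bayes bounds. Our Lemma A.4 uses that technique. Bounding dependence through a likelihood ratio is standard in adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). To our knowledge, its application to forgetting and the telescoping over tasks are new.

## 3 Preliminary

### 3.1 Notation

Fix a depth $L\ge3$, a width $W$ and $\alpha\in(0,1]$, and put $m=\alpha W$. The parameters are $\theta=(A_1,\dots,A_L)$. We write $U=A_1$ for the input layer and $V=A_L$ for the output layer, whose rows are $v_k$. The $W\times W$ matrices $A=(A_2,\dots,A_{L-1})$ are the *shared layers*. Given diagonal $0/1$ masks $D_1,\dots,D_{L-1}$, the network computes

$$
z^0=x,\qquad h^l=D_lA_lz^{l-1},\qquad z^l=m^{-1/2}D_l\,\phi(h^l)\quad(1\le l<L),\qquad f(x)=Vz^{L-1}.
$$

The activation $\phi$ is $C^3$, with $|\phi(0)|,|\phi'|,|\phi''|,|\phi'''|\le B$ for some $B\ge1$. Examples are $\tanh$, softplus, GELU and SiLU.

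The norm $\|\cdot\|$ is Euclidean or Frobenius. For a tuple of matrices, $\|\cdot\|_{\rm op}$ is the largest of their spectral norms.

### 3.2 Problem Setup

There are $T$ datasets $\mathcal D_1,\dots,\mathcal D_T$. Each has at most $n$ examples, inputs of any dimension with $\|x\|\le1$, and output dimension at most $K$. They are otherwise arbitrary. In particular, they may repeat or contradict one another.

The loss $\ell(\cdot,y)$ is $C^2$, with $\|\nabla\ell\|\le2$ and $\|\nabla^2\ell\|_{\rm op}\le2$. Cross-entropy satisfies these conditions.

For $x\in\mathcal D_t$ and $t'\ge t$, let $\mathbf M_{t'}(x)$ be the output on $x$ once task $t'$ has been learned. The continual learning error is

$$
\epsilon_{t,t'}=\max_{x\in\mathcal D_t}\|\mathbf M_t(x)-\mathbf M_{t'}(x)\|.
$$

### 3.3 Training Setup

The shared layers start at $\mathbf A_0$, which has independent $N(0,1)$ entries. Task $t$ draws fresh randomness $\omega_t=(D_t,U_t,V_t)$. The masks $D_{t,l}$ have independent Bernoulli$(\alpha)$ diagonal entries, and $U_t,V_t$ have independent $N(0,1)$ entries.

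Starting from $\theta_t^0=(U_t,\mathbf A_{t-1},V_t)$, all layers are trained by finitely many steps

$$
\theta\leftarrow\theta-\eta_\nu\nabla\mathcal L_\nu(\theta),
$$

where $\mathcal L_\nu$ is the average loss on a minibatch of $\mathcal D_t$. Training ends at $\theta_t^*=(U_t^*,\mathbf A_t,V_t^*)$. For $x\in\mathcal D_t$, the output $\mathbf M_{t'}(x)$ uses the masks $D_t$ and the parameters $(U_t^*,\mathbf A_{t'},V_t^*)$.

The step sizes of each task satisfy $\sum_\nu\eta_\nu\le R$, where $R\ge1$ is the *training budget*. Data, minibatches and step sizes are independent of the initial weights and masks, and we condition on them. An example need not occur in any minibatch, so $\mathcal D_t$ may include test points.

Finally, set

$$
\Gamma=(2B)^LK,\qquad \Lambda=\Gamma R\log(nW),\qquad 
\rho=\begin{cases}W^{-1/2}&\text{if $\phi$ is odd},\\ \alpha&\text{otherwise.}\end{cases}
$$

From now on, $O(\cdot)$ hides a factor $\Gamma^C$ and $\tilde O(\cdot)$ hides a factor $\Lambda^C$, where $C$ is an absolute constant.

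## 4 Theoretical Analysis

We state the main theorem, outline its proof, and then give the lower bound. Complete proofs are in the appendix.

### 4.1 Main Theorem

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Suppose that all step sizes are at most $\Gamma^{-C_0}$ and that*

$$
\alpha^2W\ge\Lambda^{C_0}(1+\rho T).\tag{2}
$$

*With probability at least $1-W^{-10}$, there are numbers $\kappa_t\in[0,\sqrt{\alpha W}]$, satisfying $\sum_{s\le t}\kappa_s^2\le t$ for every $t$, such that for all $1\le t<t'\le T$ and $\tau=t'-t$,*

$$
\epsilon_{t,t'}\le\Lambda^{C_0}\,\rho\sqrt{\frac\tau W}\left(1+\kappa_t\sqrt{\frac{\tau}{\alpha W}}\right).
$$

The constraints give $\kappa_t\le\sqrt{\min(t,\alpha W)}$ and $\sum_{t\le T}\kappa_t\le T$. This has three immediate consequences.

**Corollary 4.2.** *On the same event:*

1. *If $t\tau\le\alpha W$, then $\epsilon_{t,t'}=\tilde O(\rho\sqrt{\tau/W})$.*
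2. *For every pair of tasks, $\epsilon_{t,t'}=\tilde O(\rho\tau/\sqrt W)$.*
3. *The average forgetting satisfies*

$$
\frac1T\sum_{t<T}\epsilon_{t,T}=
\begin{cases}\tilde O\big(\sqrt T/W+T/(\sqrt\alpha\,W^{3/2})\big)&\text{if $\phi$ is odd},\\[2pt]
\tilde O\big(\alpha\sqrt{T/W}\big)&\text{otherwise.}\end{cases}
$$

Up to a power of $\Lambda$, condition (2) permits $\alpha^2W^{3/2}$ tasks for odd activations and $\alpha W$ tasks otherwise.

**Comparison with (1).** One task moves a shared layer by $O(R)$ in Frobenius norm (Lemma A.2). With high probability, its active rows have spectral norm at least $\sqrt W/2$, since each row of $\mathbf A_0$ has norm close to $\sqrt W$ and Lemma 4.3 bounds the change. The distance assumption of Guha and Lakshman therefore holds for the shared layers with $\beta=1/2$. No larger exponent is possible when a layer moves by a constant amount.

In their notation the layers are $U$ and $A_l/\sqrt m$ for $l\ge2$. The first has spectral norm of order at least $\sqrt W$, and the others have norm of order at least one. The right side of (1) is then of order at least $\gamma\tau$ at every width. For dense networks, Corollary 4.2(1) improves on this by a factor $\sqrt{\tau W}$, or $W\sqrt\tau$ for odd activations, up to powers of $\Lambda$.

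### 4.2 Proof Sketch

The proof has three parts. We control the total movement of the shared layers, linearize the features of an old task along that movement, and show that the old output layer barely sees the linearization error.

#### 4.2.1 Movement of the Shared Layers

Appendix A.2 defines *regular* parameter points, near which the network is almost linear. Regularity of $\theta_s^0$ follows from spectral bounds on $\mathbf A_{s-1}$ and the fresh randomness of task $s$.

Let $\mathcal F_s$ be generated by $\mathbf A_0,\omega_1,\dots,\omega_s$, and define

$$
u_s=(\mathbf A_s-\mathbf A_{s-1})\mathbf 1\{\theta_s^0\text{ is regular}\},\qquad \bar u_s=\mathbb E[u_s\mid\mathcal F_{s-1}].
$$

The update $u_s$ has a small component in every fixed direction. This bounds both its conditional mean and its matrix variance.

**Lemma 4.3.** *With high probability, every $\theta_s^0$ is regular, and for all $0\le t<t'\le T$,*

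$$
\|\mathbf A_{t'}-\mathbf A_t\|_{\rm op}=\tilde O(\sqrt{1+\rho\tau})\le\alpha\sqrt W/\Lambda.
$$

#### 4.2.2 Forgetting as a Random Walk

Fix $t<t'$ and $x\in\mathcal D_t$, and use the masks of task $t$. Let

$$
N=\sum_{s=t+1}^{t'}(u_s-\bar u_s),
$$

and let $\dot z^{L-1}[N]$ be the derivative of $z^{L-1}$ at $\theta_t^*$ in the direction $N$. Define the remainder

$$
w_{t,t',x}=z^{L-1}(U_t^*,\mathbf A_{t'})-z^{L-1}(U_t^*,\mathbf A_t)-\dot z^{L-1}[N].
$$

Write $f_j$ for output coordinate $k$ on input $x$, where $j=(x,k)$. Then

$$
\big(\mathbf M_{t'}(x)-\mathbf M_t(x)\big)_k=\langle\nabla_Af_j(\theta_t^*),N\rangle+\langle v^*_{t,k},w_{t,t',x}\rangle.\tag{3}
$$

**Lemma 4.4.** *With high probability, for all $t<t'$ and all $j=(x,k)$ from task $t$,*

$$
|\langle\nabla_Af_j(\theta_t^*),N\rangle|=\tilde O\big(\rho\sqrt{\tau/W}\big),\qquad \|w_{t,t',x}\|=\tilde O\big(\rho\tau/\sqrt{mW}\big).
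$$

#### 4.2.3 Decoupling the Output Layer

Applying Cauchy–Schwarz to the last term of (3) costs a factor $\sqrt m$. If $v^*_{t,k}$ were a Gaussian vector independent of the remainder, the cost would be logarithmic. Let

$$
G_t=\max_{t',x,k}\frac{|\langle v^*_{t,k},w_{t,t',x}\rangle|}{\|w_{t,t',x}\|},
$$

with $0/0=0$ and $G_T=0$. On average over tasks, the cost is as small as under independence, up to a power of $\Lambda$.

**Lemma 4.5.** *With high probability, $\sum_{s\le t}G_s^2=\tilde O(t)$ for all $t\le T$.*

Theorem 4.1 follows by inserting Lemmas 4.4 and 4.5 into (3).

### 4.3 Matching Lower Bounds

Both rates are attained with one shared layer and one example per task.

**Theorem 4.6.** *Let $L=3$ and $K=n=R=1$, with unit inputs and labels in $\{\pm1\}$. Train each task by one step of size $\Gamma^{-C_0}$ on the logistic loss. Suppose that $\phi'>0$, and that either $\phi$ is odd or $\mathbb E\phi(\zeta)\ne0$ for $\zeta\sim N(0,1)$. There is $c>0$, depending only on $\phi$, such that whenever $W\ge1/c$, condition (2) holds, and $t\tau\le\alpha W/\Lambda^{C_0}$,*

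$$
\Pr\Big(\epsilon_{t,t'}\ge c\rho\sqrt{\tau/W}\Big)\ge c.
$$

In this range, the worst-case rate is therefore $\sqrt\tau/W$ for $\tanh$ and $\alpha\sqrt{\tau/W}$ for softplus, up to logarithmic factors.

## 5 Discussion

The rates come from the product of two overlaps. Fresh output layers make the backward vectors of two tasks overlap by about $W^{-1/2}$. Their forward features overlap by about $\alpha$ when the activation has nonzero mean, and by about $W^{-1/2}$ when it is odd. Sparsity thus helps by suppressing the common mean of the features.

The small forgetting does not come from a loss of the ability to learn. By Lemmas 4.3 and A.2, the tangent kernel of every task stays within $\tilde O(\sqrt{(1+\rho T)/m})$, entrywise, of the kernel of a freshly initialized network.

Fresh task-specific layers are essential. In the setting of Theorem 4.6, take $\alpha=1$ and let task 2 reuse $U_1^*$, $V_1^*$ and the input of task 1, with the opposite label. By Lemma A.2, the output moves by $\eta|\ell'|\,\|\nabla_Af\|^2+\tilde O(W^{-1/2})$. This is of constant order with constant probability, although the distance assumption still holds.

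**Limitations.** The conditional bound (1) allows any Lipschitz activation and any optimizer. Our result does not cover ReLU, Adam, feature-learning parameterizations or an unbounded training budget. It also does not describe experiments that share the input and output layers across tasks. As in (1), the dependence on depth is exponential, and we have not optimized $C_0$. Our lower bound is for depth three. When $t\tau>\alpha W$, we do not know whether $\kappa_t$ can be replaced by a constant for every task.

## Appendix A: Proof of Theorem 4.1

### A.1 Conventions and Tools

"With high probability" (whp) means with failure probability at most $(nW)^{-c}$, where $c$ can be any fixed number at the cost of larger hidden exponents. By (2), all our union bounds involve at most $(nW)^{10}$ events.

The constant $C_0$ is chosen last, and hidden exponents do not depend on it. Hence each $\tilde O(1)$ quantity below is much smaller than $\alpha^2W=\alpha m$. Condition (2) also gives $W^{-1/2}\le\rho\le\alpha$.

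We use standard Chernoff and Gaussian concentration bounds, and the following inequality.

**Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). *Let $Z_s$ be $d_1\times d_2$ martingale differences with $\|Z_s\|_{\rm op}\le a$. Suppose that $\sum_s\mathbb E[Z_sZ_s^\top\mid\mathcal F_{s-1}]$ and $\sum_s\mathbb E[Z_s^\top Z_s\mid\mathcal F_{s-1}]$ have spectral norm at most $q$. Then*

$$
\Pr\Big(\Big\|\sum_sZ_s\Big\|_{\rm op}\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{q+ay/3}\Big).
$$

For $d_1,d_2\le W$, the sum is therefore $\tilde O(a+\sqrt q)$ whp. In particular, a sum of $\tau$ scalar or vector martingale differences bounded by $a$ is $\tilde O(a\sqrt\tau)$ whp.

### A.2 Estimates for a Single Task

Fix a task and its masks. For $j=(x,k)$, define the backward vectors

$$
b^{L-1}=m^{-1/2}D_{L-1}v_k,\qquad g^l=\phi'(h^l)\odot b^l,\qquad b^{l-1}=m^{-1/2}D_{l-1}A_l^\top g^l.
$$

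Then $\nabla_{A_l}f_j=g^l(z^{l-1})^\top$ for $l<L$, and $\nabla_{v_k}f_j=z^{L-1}$. Define the layer Jacobians by

$$
P^{l,l}=D_l,\qquad P^{l'+1,l}=m^{-1/2}D_{l'+1}A_{l'+1}\operatorname{diag}(\phi'(h^{l'}))P^{l',l}.
$$

For a parameter increment $\Theta$, a dot denotes the directional derivative. Thus

$$
\dot h^{l'}[\Theta]=\sum_{l\le l'}P^{l',l}\Theta_lz^{l-1}.
$$

We also use the seminorm $|\Theta|_\theta=\max_{l<L}\|D_l\Theta_lz^{l-1}\|$, suppressing its dependence on $x$.

Call $\theta$ *bounded at level $\lambda$* if each mask has at most $2m$ ones and

$$
\|D_1Ux\|,\quad\|D_lA_lD_{l-1}\|_{\rm op},\quad\|D_{L-1}v_k\|\ \le\ \lambda\sqrt m
$$

for all inputs $x$ of the task, all shared layers $l$, and all $k$. At level $20$, induction over the layers gives

$$
\|z^l\|,\ \|b^l\|,\ \|g^l\|,\ \|\nabla f_j\|,\ \|P^{l',l}\|_{\rm op}=O(1),\qquad\|h^l\|=O(\sqrt m).\tag{4}
$$

Using only the conditions that do not involve $V$, the same induction shows that

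$$
b^l\text{ and }g^l\text{ have the form }m^{-1/2}Mv_k,\text{ where }\|M\|_{\rm op}=O(1)\text{ and }M\text{ does not depend on }V.\tag{5}
$$

**Lemma A.1.** *Let $\theta$ be bounded at level $15$, and let $\Delta=\Theta+\Xi$ satisfy $\|\Delta\|_{\rm op}\le\sqrt m$. Put*

$$
e^l=h^l(\theta+\Delta)-h^l-\dot h^l[\Theta],\qquad \tilde e^l=z^l(\theta+\Delta)-z^l-\dot z^l[\Theta].
$$

*Then*

$$
\|e^l\|+\sqrt m\|\tilde e^l\|=O\Big(|\Xi|_\theta+|\Theta|_\theta\Big(\max_{l'}\|\dot h^{l'}[\Theta]\|_\infty+\frac{\|\Delta\|_{\rm op}}{\sqrt m}\Big)\Big).
$$

*In particular, taking $\Theta=0$, both $h^l$ and $\sqrt m\,z^l$ change by $O(\|\Delta\|_{\rm op})$.*

*Proof.* By (4), $\|\dot h^l\|+\sqrt m\|\dot z^l\|=O(|\Theta|_\theta)$. With $\tilde e^0=\dot z^0=0$, expanding the definitions gives

$$
e^l=D_l\big((A_l+\Delta_l)\tilde e^{l-1}+\Xi_lz^{l-1}+\Delta_l\dot z^{l-1}\big).
$$

Taylor's theorem in each coordinate gives

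$$
\sqrt m\|\tilde e^l\|\le B\|e^l\|+B\|\dot h^l\|_\infty\|\dot h^l\|.
$$

For $l\ge2$, we have $\tilde e^{l-1}=D_{l-1}\tilde e^{l-1}$ and $\|D_l(A_l+\Delta_l)D_{l-1}\|_{\rm op}\le16\sqrt m$. The claim follows by induction on $l$. ∎

We next record two identities. Let $Q^l=(\partial_\theta h^l)(\partial_\theta h^l)^\top$, so that

$$
Q^1=\|x\|^2D_1,\qquad Q^l=\|z^{l-1}\|^2D_l+P^{l,l-1}Q^{l-1}(P^{l,l-1})^\top.\tag{6}
$$

At bounded points, $\|Q^l\|_{\rm op}=O(1)$.

Let $\mathrm{Lap}$ be the Laplacian in $\theta$. Since $z^{l-1}$ does not depend on $A_l$, we have $\mathrm{Lap}\,h^l=D_lA_l\,\mathrm{Lap}\,z^{l-1}$. The chain rule gives

$$
\mathrm{Lap}\,z^l=m^{-1/2}D_l\big(\phi'(h^l)\odot\mathrm{Lap}\,h^l+\phi''(h^l)\odot\operatorname{diag}Q^l\big).
$$

Unrolling this recursion, and using the formulas for the gradient, yields

$$
\operatorname{tr}\nabla^2f_j=\sum_{l<L}\langle b^l,\phi''(h^l)\odot\operatorname{diag}Q^l\rangle,\qquad
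\langle\theta,\nabla f_j\rangle=\langle b^{L-1},\sqrt m\,z^{L-1}\rangle+\sum_{l<L}\langle g^l,h^l\rangle.\tag{7}
$$

In each inner product on the right, the second vector has norm $O(\sqrt m)$ and does not depend on $V$.

Call $\theta$ **regular** if it is bounded at level $10$ and, for all $j$ and $l$,

$$
\sqrt m\|b^l\|_\infty,\quad|\operatorname{tr}\nabla^2f_j|,\quad|\langle\theta,\nabla f_j\rangle|\ \le\ \Lambda^{C_1}.
$$

Condition on $\mathcal F_{s-1}$, $D_s$ and $U_s$, and suppose that the boundedness conditions not involving $V_s$ hold. By (5) and (7), the coordinates of $\sqrt m\,b^l$ and the other two quantities are centered Gaussians of variance $O(1)$. For a suitable absolute constant $C_1$, it follows that

$$
\text{whp, every }\theta_s^0\text{ that is bounded at level 10 is regular.}\tag{8}
$$

**Lemma A.2.** *Let $\theta$ be regular.*

1. *If $\|\theta'-\theta\|_{\rm op}\le\sqrt m$, then each of $z^l,b^l,g^l,\nabla f_j$ differs between $\theta$ and $\theta'$ by $\tilde O(m^{-1/2})\|\theta'-\theta\|_{\rm op}$.*
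2. *SGD started at $\theta$ has path length at most some $r=O(R)$.*
3. *On the Euclidean ball of radius $r+1$ around $\theta$,*

$$
\|b^l\|_\infty,\ \|g^l\|_\infty,\ \|\nabla^2f_j\|_{\rm op}=\tilde O(m^{-1/2}),\qquad
\|\nabla^2f_j\|,\ |\operatorname{tr}\nabla^2f_j|,\ |\langle\theta',\nabla f_j(\theta')\rangle|=\tilde O(1).
$$

*Proof.* Use primes for values at $\theta'$. We have

$$
g'^l-g^l=\phi'(h'^l)\odot(b'^l-b^l)+(\phi'(h'^l)-\phi'(h^l))\odot b^l,
$$

$$
b'^{l-1}-b^{l-1}=m^{-1/2}D_{l-1}\big(A_l'^\top(g'^l-g^l)+(A_l'-A_l)^\top g^l\big).
$$

Lemma A.1 and downward induction give

$$
\|b'^l-b^l\|+\|g'^l-g^l\|=O\big(m^{-1/2}+\max_{l'}\|b^{l'}\|_\infty\big)\|\theta'-\theta\|_{\rm op}.\tag{9}
$$

This inequality holds for any base point bounded at level $15$. Together with Lemma A.1, it proves part 1.

The minibatch gradient is $\nabla\mathcal L_\nu=\sum_jc_j\nabla f_j$ with $\sum_j|c_j|\le2\sqrt K$. By (4), a step from a bounded point has length $O(\eta_\nu)$. Since $O(R)+1\le\sqrt m$, induction over the steps proves part 2. Every point of the ball in part 3 is bounded at level $11$.

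Part 1 gives the $\ell_\infty$ bounds throughout the ball. We may therefore apply (9) with any base point in the ball. This shows that $b^l,g^l,z^l$ and $\nabla f_j$ are $\tilde O(m^{-1/2})$-Lipschitz there, which bounds $\|\nabla^2f_j\|_{\rm op}$.

The map $\nabla f_j$ factors through the active coordinates of the vectors $g^l$ and $z^l$. Hence $\nabla^2f_j$ has rank at most $4Lm$, and its Frobenius norm is $\tilde O(1)$.

On the ball, $\|z^{l-1}\|^2D_l$ and $P^{l,l-1}$ are $O(1)$-Lipschitz in Frobenius norm. For the former, use $\|D_l\|\le\sqrt{2m}$ and Lemma A.1. By (6), $Q^l$ is also $O(1)$-Lipschitz in Frobenius norm. Since $\phi'''$ is bounded, each second vector in (7) is $O(1)$-Lipschitz, and it has norm $O(\sqrt m)$. Each first vector is $\tilde O(m^{-1/2})$-Lipschitz and has norm $O(1)$. Both expressions in (7) are thus $\tilde O(1)$-Lipschitz. They are $\tilde O(1)$ at the center, and hence on the whole ball. ∎

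### A.3 Proof of Lemma 4.3

The *running vectors* of task $s$ are the vectors $g^l,z^l$ over all its pairs $j$ and all its SGD iterates. For $a\in\mathbb R^W$, let

$$
X_s^l(a)=\max|\langle a,g^l\rangle|,\qquad Y_s^l(a)=\max|\langle a,z^l\rangle|,
$$

where the maxima are over running vectors. Set both to zero if $\theta_s^0$ is not regular. Summing the SGD steps expresses the update in terms of running vectors:

$$
u_{s,l}=\sum_i c_i\,g_i^l(z_i^{l-1})^\top,\qquad\sum_i|c_i|\le2\sqrt KR.\tag{10}
$$

**Lemma A.3.** *Let $a$ be $\mathcal F_{s-1}$-measurable, and condition on $\mathcal F_{s-1}$ and $D_s$. Then*

$$
X_s^l(a)=\tilde O(\|D_{s,l}a\|/\sqrt m),
$$

*both in $L^2$ and whp. If $\phi$ is odd, the same holds for $Y_s^l(a)$. For every $\phi$, we have $Y_s^l(a)=O(\|D_{s,l}a\|)$ surely.*

*Proof.* Running vectors are supported on the mask, so we may replace $a$ by $D_{s,l}a$. The last claim follows from (4).

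By Lemma A.2, running vectors are within $\tilde O(m^{-1/2})$ of their initial values. It suffices to treat these initial values, of which there are at most $nK$.

Condition also on $U_s$. If a boundedness condition not involving $V_s$ fails, then $X_s^l(a)=0$. Otherwise, (5) shows that $\langle a,g^l\rangle$ is a centered Gaussian of variance $O(\|D_{s,l}a\|^2/m)$.

For the claim about odd $\phi$, do not condition on $U_s$. We may assume the spectral bounds on the masked shared layers, since otherwise $Y_s^l(a)=0$. The function $U_s\mapsto\langle a,z^l\rangle$ is then odd and globally $O(\|D_{s,l}a\|/\sqrt m)$-Lipschitz. It has mean zero, and Gaussian concentration makes it sub-Gaussian at that scale.

In both cases, taking the maximum costs a logarithmic factor. ∎

*Proof of Lemma 4.3.* Put $\sigma^2=1/W$ if $\phi$ is odd, and $\sigma^2=\alpha$ otherwise. For a unit vector $a$ we have $\mathbb E\|D_{s,l}a\|^2=\alpha$. Lemma A.3 therefore gives

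$$
\mathbb E[X_s^l(a)^2\mid\mathcal F_{s-1}]=\tilde O(1/W),\qquad\mathbb E[Y_s^l(a)^2\mid\mathcal F_{s-1}]=\tilde O(\sigma^2).\tag{11}
$$

By (4) and (10), $\|u_s\|=\tilde O(1)$, and for unit vectors $a,a'$,

$$
\|u_{s,l}^\top a\|=\tilde O(X_s^l(a)),\qquad\|u_{s,l}a'\|=\tilde O(Y_s^{l-1}(a')),\qquad|a^\top u_{s,l}a'|=\tilde O(X_s^l(a)Y_s^{l-1}(a')).
$$

Both conditional second-moment matrices of $u_{s,l}$ thus have spectral norm $\tilde O(\sigma^2)$, and centering can only decrease them. Cauchy–Schwarz gives $\|\bar u_s\|_{\rm op}=\tilde O(\sigma/\sqrt W)$. By the matrix Freedman inequality, whp, for all $t<t'$,

$$
\Big\|\sum_{s=t+1}^{t'}u_s\Big\|_{\rm op}=\tilde O\Big(1+\sigma\sqrt\tau+\frac{\sigma\tau}{\sqrt W}\Big)=\tilde O(\sqrt{1+\rho\tau})\le\frac{\alpha\sqrt W}\Lambda.\tag{12}
$$

The second step uses $\sigma^2\le\rho$ and $T\le\rho W/\sigma^2$. The latter inequality and the last step follow from (2).

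Define the *reference point* $\theta_s^{\rm ref}=(U_s,\mathbf A_0,V_s)$. Its entries are independent standard Gaussians, independent of the masks. Standard norm bounds show that whp all reference points are bounded at level $5$.

Work on this event together with (8) and (12). If tasks $1,\dots,s-1$ start at regular points, then $\mathbf A_{s-1}-\mathbf A_0=\sum_{i<s}u_i$ has spectral norm at most $\sqrt m$. So $\theta_s^0$ is bounded at level $6$, and it is regular by (8). By induction every task starts at a regular point, and (12) is the claimed bound. ∎

### A.4 Proof of Lemma 4.4

*Step 1: the effect of one later task.* Fix $t<s$ and a pair $j$ from task $t$. A star denotes evaluation at $\theta_t^*$. The derivatives $\dot h$ and the seminorm $|\cdot|_*$ are also taken at that point.

By Chernoff's bound, whp the common mask $D_\cap=D_{t,l}D_{s,l}$ has at most $2\alpha m$ ones. We claim that whp all running vectors of task $s$ satisfy

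$$
\|D_\cap g^l\|,\ \|D_\cap g_*^l\|,\ \|D_\cap z^l\|,\ \|D_\cap z_*^l\|=\tilde O(\sqrt\alpha).\tag{13}
$$

For $g^l$ and $g_*^l$, this follows from the $\ell_\infty$ bound of Lemma A.2.

For the features, consider first a reference point. Given the masks and the lower layers, the active coordinates of $h^l$ are Gaussian with variance $\|z^{l-1}\|^2=O(1)$. So whp $\|z^l\|_\infty=\tilde O(m^{-1/2})$ at reference points. By Lemmas 4.3 and A.2, every iterate is within spectral distance $\alpha\sqrt W$ of its task's reference point. By Lemma A.1, its features differ from the reference features by $O(\alpha\sqrt{W/m})=O(\sqrt\alpha)$. This proves (13).

Cauchy–Schwarz and (13) give $Y_s^l(z_*^l)=\tilde O(\alpha)$. For odd $\phi$, Lemma A.3 improves this to $\tilde O(\sqrt{\alpha/m})=\tilde O(W^{-1/2})$. The same lemma gives $X_s^l(g_*^l)=\tilde O(W^{-1/2})$, and $X_s^l(a)=\tilde O(m^{-1/2})$ for each row $a$ of each $P_*^{l',l}$.

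Insert these estimates and (13) into (10). For an absolute constant $C_2$, whp,

$$
\begin{aligned}
Y_s^l(z_*^l)&\le\Lambda^{C_2}\rho,& |\langle\nabla_Af_j(\theta_t^*),u_s\rangle|&\le\Lambda^{C_2}\rho/\sqrt W,\\
|u_s|_*&\le\Lambda^{C_2}\rho\sqrt\alpha,& \|\dot h^l[u_s]\|_\infty&\le\Lambda^{C_2}/\sqrt m.
\end{aligned}\tag{14}
$$

Let $E_s\in\mathcal F_s$ be the event that (14) holds for all $t<s$, all $j$ and all $l$.

*Step 2: summing over tasks.* Put $u_s'=u_s\mathbf 1_{E_s}$ and $\bar u_s'=\mathbb E[u_s'\mid\mathcal F_{s-1}]$. Whp $u_s'=u_s$ for all $s$. Markov's inequality also gives, whp,

$$
\|\bar u_s-\bar u_s'\|\le\tilde O(1)\Pr(E_s^c\mid\mathcal F_{s-1})\le W^{-5}.
$$

Since $T\le W^{3/2}$, the sum of these differences is negligible in every bound below.

The last three inequalities of (14) bound $\mathcal F_t$-measurable linear images of $u_s$, and they hold surely for $u_s'$. Apply Freedman's inequality to the corresponding images of $u_s'-\bar u_s'$. Whp,

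$$
|\langle\nabla_Af_j(\theta_t^*),N\rangle|=\tilde O(\rho\sqrt{\tau/W}),\qquad|N|_*=\tilde O(\rho\sqrt{\alpha\tau}),\qquad\|\dot h^l[N]\|_\infty=\tilde O(\sqrt{\tau/m}).
$$

This includes the first claim of the lemma.

Now let $a$ be any $\mathcal F_{s-1}$-measurable unit vector. By (10), (11) and the first inequality of (14),

$$
|a^\top\bar u'_{s,l}z_*^{l-1}|\le\tilde O(\rho)\,\mathbb E[X_s^l(a)\mid\mathcal F_{s-1}]=\tilde O(\rho/\sqrt W).
$$

Choose $a$ parallel to $\bar u'_{s,l}z_*^{l-1}$ and sum over $s$. The drift $\Xi=\sum_{s=t+1}^{t'}\bar u_s$ then satisfies $|\Xi|_*=\tilde O(\rho\tau/\sqrt W)$.

*Step 3: the remainder.* By Lemma 4.3, whp $\mathbf A_{t'}-\mathbf A_t=N+\Xi$. Its spectral norm is at most $\sqrt m$ and is also $\tilde O(\sqrt\tau)$. Lemma A.1 at $\theta_t^*$, with $\Theta=N$, gives

$$
\sqrt m\,\|w_{t,t',x}\|=\tilde O\Big(\frac{\rho\tau}{\sqrt W}+\rho\sqrt{\alpha\tau}\sqrt{\frac\tau m}\Big)=\tilde O\Big(\frac{\rho\tau}{\sqrt W}\Big).\qquad∎
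$$

### A.5 Proof of Lemma 4.5

Let $\pi$ denote the standard Gaussian measure on the relevant parameter space. We first show that training on one task cannot concentrate this measure by much.

**Lemma A.4.** *Fix a task and its masks. Let $\mathcal R$ be the set of regular points, and let $\Phi$ map initial parameters to trained parameters. There is a deterministic $H=\tilde O(1)$ such that every measurable $F\ge0$ satisfies*

$$
\int_{\mathcal R}F(\Phi(\theta))\,\pi(d\theta)\le e^H\int F\,d\pi.
$$

*Proof.* The Hessian $\nabla^2\mathcal L_\nu$ is the sum of two terms. The first is the minibatch average of $(\partial_\theta f)^\top\nabla^2\ell\,(\partial_\theta f)$, which has nuclear norm $O(1)$ by (4). The second is $\sum_jc_j\nabla^2f_j$, with $\sum_j|c_j|\le2\sqrt K$.

By Lemma A.2, at every point within distance one of an iterate started in $\mathcal R$,

$$
\|\nabla\mathcal L_\nu\|,\ \|\nabla^2\mathcal L_\nu\|_{\rm op}=O(1),\qquad
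\|\nabla^2\mathcal L_\nu\|,\ |\operatorname{tr}\nabla^2\mathcal L_\nu|,\ |\langle\theta,\nabla\mathcal L_\nu\rangle|=\tilde O(1).
$$

The step-size condition makes $\eta_\nu\|\nabla\mathcal L_\nu\|$ and $\eta_\nu\|\nabla^2\mathcal L_\nu\|_{\rm op}$ at most $1/2$ at these points.

Let $\Psi_\nu(\theta)=\theta-\eta_\nu\nabla\mathcal L_\nu(\theta)$. Suppose that two iterates started in $\mathcal R$ have the same image under $\Psi_\nu$. They are then within distance one of each other. On the segment joining them, $\eta_\nu\nabla\mathcal L_\nu$ is $1/2$-Lipschitz, so they coincide. Thus the $C^1$ map $\Phi$ is injective on $\mathcal R$.

For $|y|\le1/2$ we have $\log(1-y)\ge-y-y^2$. Hence, at each iterate,

$$
\log\det\partial\Psi_\nu\ge-\eta_\nu\operatorname{tr}\nabla^2\mathcal L_\nu-\eta_\nu^2\|\nabla^2\mathcal L_\nu\|^2\ge-\eta_\nu\tilde O(1),
$$

$$
\|\Psi_\nu(\theta)\|^2-\|\theta\|^2=-2\eta_\nu\langle\theta,\nabla\mathcal L_\nu\rangle+\eta_\nu^2\|\nabla\mathcal L_\nu\|^2\le\eta_\nu\tilde O(1).
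$$

Summing over the steps gives, for $\theta\in\mathcal R$,

$$
e^{-\|\theta\|^2/2}\le e^He^{-\|\Phi(\theta)\|^2/2}\det\partial\Phi(\theta).
$$

The change-of-variables formula completes the proof. ∎

*Proof of Lemma 4.5.* Let $\mathcal G_t$ be the event that $\theta_1^0,\dots,\theta_t^0$ are regular. By Lemma A.4 and induction, the measure $S\mapsto\Pr(\mathcal G_t,\mathbf A_t\in S)$ has a density $p_t\le e^{tH}$ with respect to $\pi$. We have $p_0=1$ and $\int p_t\,d\pi\le1$. For every $\delta>0$,

$$
\Pr\big(\mathcal G_t,\ p_t(\mathbf A_t)\le\delta\big)=\int_{\{p_t\le\delta\}}p_t\,d\pi\le\delta.\tag{15}
$$

In particular, $p_t(\mathbf A_t)>0$ almost surely on $\mathcal G_t$.

Both $\mathbf A_s$ and $u_s$ are fixed measurable functions of $(\mathbf A_{s-1},\omega_s)$, and $\bar u_s$ is a function of $\mathbf A_{s-1}$ alone. The auxiliary events $E_s$ do not enter their definitions. Hence every $w_{t,t',x}$ is a function of

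$$
(D_t,\ U_t^*,\ \mathbf A_t,\ \omega_{t+1},\dots,\omega_T).
$$

The output layer $V_t^*$ is not in this list.

Fix $D_t$ and $\omega_{t+1},\dots,\omega_T$, and write $G_t=G(\theta_t^*)$. When $(U,A,V)$ is drawn from $\pi$ and we condition on $(U,A)$, the quantity $G(U,A,V)$ is the largest absolute value of at most $nKT$ standard Gaussians. Since $\mathbb Ee^{\zeta^2/4}=\sqrt2$, the function

$$
F(U,A,V)=e^{G(U,A,V)^2/4}\,p_t(A)
$$

satisfies $\int F\,d\pi\le\sqrt2\,nKT$.

The variables $\omega_t,\dots,\omega_T$ are independent of $\mathcal F_{t-1}$. Restricted to $\mathcal G_{t-1}$, the law of $\theta_t^0$ is therefore $p_{t-1}(A)\,\pi(d\theta)$. Lemma A.4 gives

$$
\mathbb E\left[\mathbf 1_{\mathcal G_t}\,e^{G_t^2/4}\,\frac{p_t(\mathbf A_t)}{p_{t-1}(\mathbf A_{t-1})}\right]\le\mathbb E\int_{\mathcal R}F(\Phi(\theta))\,\pi(d\theta)\le\sqrt2\,nKT\,e^H.
$$

By Markov's inequality and Lemma 4.3, whp every $t$ satisfies

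$$
G_t^2/4\le\tilde O(1)+\log p_{t-1}(\mathbf A_{t-1})-\log p_t(\mathbf A_t).
$$

The density terms telescope. Using $p_0=1$ and (15), we obtain, whp for all $t$,

$$
\sum_{s\le t}G_s^2/4\le\tilde O(t)-\log p_t(\mathbf A_t)\le\tilde O(t).\qquad∎
$$

### A.6 Completing the Proof

On the events of Lemmas 4.3–4.5, identity (3) gives

$$
\epsilon_{t,t'}\le\sqrt K\cdot\tilde O\Big(\rho\sqrt{\frac\tau W}+G_t\frac{\rho\tau}{\sqrt{mW}}\Big)=\tilde O\Big(\rho\sqrt{\frac\tau W}\Big(1+G_t\sqrt{\frac\tau m}\Big)\Big).
$$

Each remainder is supported on the last mask of task $t$. Therefore $G_t\le\max_k\|D_{t,L-1}v^*_{t,k}\|\le11\sqrt m$.

Set $\kappa_t=G_t/\Lambda^C$ for a sufficiently large absolute constant $C$. Then $\kappa_t\le\sqrt m$, and Lemma 4.5 gives $\sum_{s\le t}\kappa_s^2\le t$. Choosing $C_0$ large enough proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 4.6

In this appendix, $c$ and $C$ are positive constants that depend only on $\phi$. So is the step size $\eta$. We write $z$ for the first-layer features and $h,g$ for the second-layer vectors. A star denotes evaluation at $\theta_t^*$, and a subscript $s>t$ denotes evaluation at $\theta_s^0$.

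Let $\mu=\mathbb E\phi(\zeta)$ and $\psi(y)=1/(1+e^{-y})$, and set

$$
X_s=\langle g_*,g_s\rangle,\qquad Y_s=\langle z_*,z_s\rangle.
$$

Because task $s$ takes a single step,

$$
Z_s:=\langle\nabla_Af(\theta_t^*),u_s\rangle=\mathbf 1\{\theta_s^0\text{ regular}\}\,\eta y_s\,\psi(-y_sf_s)\,X_sY_s.
$$

Let $\Omega\in\mathcal F_t$ be the event that $\theta_t^0$ is regular and

$$
\|z_*\|\ge c,\qquad\|z_*\|_\infty=\tilde O(m^{-1/2}),\qquad\Big|m^{-1/2}\sum_iz_{*,i}\Big|\ge|\mu|/2.
$$

This event holds whp. Indeed, the initial features have independent coordinates, and training moves them by $O(m^{-1/2})$ in Euclidean norm.

*Forward overlap.* Condition on $\mathcal F_{s-1}$ and work on $\Omega$. Then

$$
Y_s=m^{-1/2}\sum_iz_{*,i}\,\delta_i\,\phi(\zeta_i),
$$

where the $\delta_i$ are Bernoulli$(\alpha)$, the $\zeta_i$ are standard Gaussian, and all are independent. The absolute value of the mean lies between $\alpha\mu^2/2$ and $C\alpha|\mu|$. The variance lies between $c/W$ and $C/W$. The fourth central moments of the summands add up to $\tilde O(\alpha m^{-3})\le W^{-2}$. Since $\mu=0$ for odd $\phi$, in both cases of the theorem we get

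$$
\mathbb E[Y_s^2\mid\mathcal F_{s-1}]\ge c\rho^2,\qquad\mathbb E[Y_s^4\mid\mathcal F_{s-1}]\le C\rho^4.\tag{16}
$$

*Backward overlap.* Let $\mathcal I$ be the set of second-layer rows that are active for both $t$ and $s$. Given $\mathcal F_{s-1}$, $D_s$ and $U_s$, the variable $X_s$ is a centered Gaussian with variance

$$
q_s=m^{-2}\sum_{i\in\mathcal I}v_{*,i}^2\,\phi'(h_{*,i})^2\,\phi'(h_{s,i})^2\le C\|D_{s,2}g_*\|^2/m.
$$

Given $\mathcal F_{s-1}$, the right side is independent of $Y_s$. On $\Omega$, Lemma A.2 gives

$$
\mathbb E[\|D_{s,2}g_*\|^4\mid\mathcal F_{s-1}]\le\alpha^2\|g_*\|^4+\alpha\|g_*\|^2\|g_*\|_\infty^2\le C\alpha^2.
$$

Combining this with (16),

$$
\mathbb E[\mathbf 1_\Omega X_s^4Y_s^4]\le C\rho^4/W^2.\tag{17}
$$

We next show that $q_s\ge c/W$ whp. Whp $|\mathcal I|\ge\alpha m/2$. Given the masks and initial input layers, the triples $(v_{t,i},h^{\rm ref}_{t,i},h^{\rm ref}_{s,i})$, $i\in\mathcal I$, are i.i.d. centered Gaussian vectors. Their variances are bounded whp, and the first coordinate is standard and independent of the other two. By Chernoff's bound, whp at least $c\alpha m$ indices have $|v_{t,i}|\ge2$ and $|h^{\rm ref}_{t,i}|,|h^{\rm ref}_{s,i}|\le C$.

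By Lemmas 4.3, A.1 and A.2, the vectors $v_*,h_*,h_s$ differ from their reference versions by $o(\sqrt{\alpha m})$ in Euclidean norm as $W\to\infty$. So only $o(\alpha m)$ coordinates change by more than one. Since $\phi'$ is continuous and positive, $q_s\ge c\alpha m/m^2=c/W$.

By (16), (17) and Cauchy–Schwarz, the events on which this bound or regularity fails make a negligible contribution to the second moments. Therefore

$$
\mathbb E\big[\mathbf 1_\Omega\mathbf 1\{\theta_s^0\text{ regular}\}X_s^2Y_s^2\big]\ge c\rho^2/W.\tag{18}
$$

*Anti-concentration.* The map $V_s\mapsto-V_s$ preserves the law of $\omega_s$, regularity and $Y_s$. It changes the signs of $f_s$ and $X_s$. Since $\psi(y)+\psi(-y)=1$, the odd part of $Z_s$ under this map is

$$
\tfrac12\,\mathbf 1\{\theta_s^0\text{ regular}\}\,\eta y_sX_sY_s.
$$

The conditional variance of $Z_s$ given $\mathcal F_{s-1}$ is at least the conditional second moment of this odd part. Now consider the martingale sum

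$$
S=\mathbf 1_\Omega\langle\nabla_Af(\theta_t^*),N\rangle=\mathbf 1_\Omega\sum_{s=t+1}^{t'}\big(Z_s-\mathbb E[Z_s\mid\mathcal F_{s-1}]\big).
$$

Orthogonality of the increments and (18) give $\mathbb ES^2\ge c\tau\rho^2/W$. Burkholder's inequality and (17) give

$$
\mathbb ES^4\le C\tau\sum_s\mathbb E[\mathbf 1_\Omega Z_s^4]\le C\tau^2\rho^4/W^2.
$$

By the Paley–Zygmund inequality, $|S|\ge c\rho\sqrt{\tau/W}$ with probability at least $c$.

Finally, Lemmas 4.4 and 4.5 show that whp the second term of (3) is

$$
\tilde O\big(\sqrt{t\tau/m}\big)\cdot\rho\sqrt{\tau/W}.
$$

Since $t\tau\le m/\Lambda^{C_0}$, this is $o(\rho\sqrt{\tau/W})$. The theorem follows from (3). ∎
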